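# A Helly-Type Theorem for the Strong Slater Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finitely many convex inequalities on $R^n$, $n\ge 2$, that have a Slater point, Mangasarian's strong Slater constant is a supremum of local constants over the boundary of the feasible region. It is shown that, in any norm and at all but at most two boundary points, the local constant is at most 3 times that of some $n-1$ of the inequalities. None of the numbers two, 3 and $n-1$ can be lowered in general. In the Euclidean norm, for each positive integer $k$, the factor $\sqrt{1+1/k}$ suffices outside at most $2\binom{n+k}{k}$ points, and the logarithm of this count is optimal up to an absolute constant factor. Consequently, a system with a Slater point satisfies the strong Slater constraint qualification (CQ) if all its subsystems of $n-1$ inequalities do. The same is true of global error bounds, without any CQ, if the feasible region is not contained in a line. Finally, we characterize the families of subsystems that can violate the strong Slater CQ in a system with a Slater point.

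**Key Words.** Convex inequalities, strong Slater constraint qualification, error bounds, Helly number.

**Abbreviated Title.** A Helly-type theorem for the strong Slater CQ

## 1 Introduction

Let $n\ge2$, let $g:R^n\longrightarrow R^m$ be convex and possibly nondifferentiable, and suppose that

$$S:=\{x\mid g(x)\le 0\} \tag{1}$$

is nonempty. A Slater point is an $\hat x$ with $g(\hat x)<0$, and the ordinary Slater CQ asks that one exist. The strong Slater CQ of Mangasarian [11] asks in addition that

$$\gamma(p):=\inf_{g(\hat x)<0}\ \frac{\|\hat x-p\|}{\min_{1\le i\le m}-g_i(\hat x)} \tag{2}$$

be bounded over the boundary points $p$ of $S$. All $m$ inequalities enter the denominator of (2). We ask how many of them are needed, and in particular how many it takes for the strong Slater CQ to fail while the ordinary one holds.

Robinson [13] obtained a global error bound from a Slater point when $S$ is bounded, and Auslender and Crouzeix [2] treated unbounded $S$ under an asymptotic CQ. Mangasarian [11, Theorem 3.4] showed that $\sup_p\gamma(p)$ serves as an error bound constant, and remarked on the difficulty of separating his CQ from the ordinary one by an example. Lewis and Pang [10] and Klatte and Li [7] gave subdifferential forms of the CQ. Kruger, López and Théra [8] and Wei, Théra and Yao [15] related such conditions to the stability of error bounds. These criteria concern the system as a whole.

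The closest earlier result on subsystems is the classical reduction to $n$ inequalities by the theorems of Carathéodory and Helly; see Levin [9]. It shows that the distance from a point to $S$, and likewise $\gamma(p)$, is attained by a subsystem of at most $n$ inequalities. The apex of a thin simplicial cone shows that $n-1$ inequalities can miss either quantity by an arbitrarily large factor. The Helly theorems without dimension of Adiprasito, Bárány, Mustafa and Terpai [1] and Ivanov [6] use fewer sets, but they produce a point near each set, which need not be near the intersection.

We show that such apexes are the only obstruction (Lemma 2.4) and that a convex set has very few of them. In any norm, $n-1$ inequalities suffice up to a factor 3 outside at most two points (Theorem 2.5). In the Euclidean norm, any fixed factor greater than 1 leaves a number of exceptions that is polynomial in $n$ and independent of $m$ (Theorem 3.1). It follows that, among systems with a Slater point, the strong Slater CQ has Helly number $n-1$ (Theorem 4.1 and Example 4.3). A slightly stronger form of this property is the only restriction on which subsystems can violate the CQ (Theorem 4.2).

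Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ is an arbitrary norm on $R^n$ unless specified, and $\|\cdot\|_*$ is its dual. Distances and projections refer to $\|\cdot\|$, and projections need not be unique. The componentwise positive part of $g(x)$ is $g(x)_+$. For nonempty $I\subset\{1,\dots,m\}$ we put $f_I:=\max_{i\in I}g_i$ and $S_I:=\{x\mid f_I(x)\le0\}$, and we omit the subscript for the whole system. Under the Slater CQ the boundary of $S$ is $\partial S=\{x\mid f(x)=0\}$. The family of index sets of size $\min\{m,n-1\}$ is $\mathcal I$. The set of nonnegative combinations of a set $A$ is $\operatorname{cone}A$, and its polar is $A^\circ:=\{z\mid v'z\le0\ \ \forall v\in A\}$.

## 2 A Local Reduction to $n-1$ Inequalities in an Arbitrary Norm

We first attach the constant (2) to each subsystem.

**Definition 2.1 Local Constants** *Let the Slater CQ hold. For $p\in S_I$ put*

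$$\gamma_I(p):=\inf_{f_I(\hat x)<0}\frac{\|\hat x-p\|}{-f_I(\hat x)},$$

*and for $p\in\partial S$ put $\gamma^*(p):=\max_{I\in\mathcal I}\gamma_I(p)$.*

Clearly $\gamma_I(p)=0$ if $f_I(p)<0$, and $\gamma_I(p)\le\gamma_J(p)$ if $I\subset J$ and $p\in S_J$. In particular $\gamma^*(p)\le\gamma(p)$.

If $f_I(p)=0$, the subdifferential $\partial f_I(p)$ is the convex hull of the sets $\partial g_i(p)$ with $i\in I$ and $g_i(p)=0$. We call the elements of these sets *active subgradients*. The next lemma is the known dual form of the constant; compare [7, 10].

**Lemma 2.2** *If the Slater CQ holds and $f_I(p)=0$, then*

$$\frac1{\gamma_I(p)}=\max_{\|d\|=1}\ \min_{\xi\in\partial f_I(p)}\xi'd=\min_{\xi\in\partial f_I(p)}\|\xi\|_*, \tag{3}$$

$$\gamma_I(p)=\min\{\|z\|\mid \xi'z\le-1\ \ \forall\xi\in\partial f_I(p)\}. \tag{4}$$

**Proof** For a unit vector $d$, the quotient $-f_I(p-td)/t$ increases to $\min_{\xi\in\partial f_I(p)}\xi'd$ as $t\downarrow0$. This gives the first equality in (3). The maximum is positive, so the unit sphere may be replaced by the unit ball, and the minimax theorem gives the second equality. Rescaling $-d$ gives (4). $\square$

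The exceptional points will be defined in terms of the set $S$ alone.

**Definition 2.3 Tips** *Let $\kappa>1$. A point $p\in S$ is a $\kappa$-tip of $S$ if there are a unit vector $a$, called an axis, and $n$ vectors $a^1,\dots,a^n$ such that*

$$S\subset p+\operatorname{cone}\{a^1,\dots,a^n\},\qquad \|a^j-a\|\le1/\kappa,\quad j=1,\dots,n. \tag{5}$$

A $\kappa$-tip is also a tip for every smaller parameter greater than 1. By (5), every $x\in S\setminus\{p\}$ can be written as

$$x=p+\alpha u,\qquad\alpha>0,\quad\|u-a\|\le1/\kappa. \tag{6}$$

**Lemma 2.4** *Let $\kappa>1$.*

*(a) If the Slater CQ holds, $p\in\partial S$ and $\gamma(p)\ge\kappa\gamma^*(p)$, then $p$ is a $\kappa$-tip.*

*(b) If $x\notin S$ and $\operatorname{dist}(x,S)\ge\kappa\max_{I\in\mathcal I}\operatorname{dist}(x,S_I)$, then some projection of $x$ on $S$ is a $\kappa$-tip. No CQ is required.*

**Proof** For a unit vector $d$ consider the open convex cone of Bishop and Phelps [3],

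$$W:=\{v\mid\|v\|_*<\kappa\,v'd\}.$$

It is nonempty because $\kappa>1$. Its closure $\{v\mid\|v\|_*\le\kappa v'd\}$ is the polar of the ball $B:=\{z\mid\|z+d\|\le1/\kappa\}$. Since $B$ is compact, convex and misses the origin, $\operatorname{cone}B$ is closed. Hence $W^\circ=\operatorname{cone}B$.

We use the following observation twice. *Let $\xi^1,\dots,\xi^r$ be linearly independent active subgradients at $p\in S$. If $W$ meets $N:=\operatorname{cone}\{\xi^1,\dots,\xi^r\}$ but contains no nonnegative combination of $n-1$ or fewer of the $\xi^j$, then $p$ is a $\kappa$-tip.*

Indeed, the hypotheses force $r=n$. The connected set $W$ meets $N$ and misses its boundary, so $W\subset N$. Therefore

$$S-p\subset N^\circ\subset W^\circ=\operatorname{cone}B.$$

The cone $N^\circ$ is simplicial, and its $n$ generators can be scaled to lie in $B$. This is (5) with $a=-d$.

(a) Put $\mu:=1/\gamma(p)$. By (3) there are $u\in\partial f(p)$ with $\|u\|_*=\mu$ and a unit vector $d$ with $\xi'd\ge\mu$ on $\partial f(p)$. Then $u'd=\mu$, so $u\in W$. Moreover $u$ is a convex combination of active subgradients $\xi^j$ with $(\xi^j)'d=\mu$. By Carathéodory's theorem we may pass to a linearly independent subfamily whose cone contains $u$.

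Let $v$ be a convex combination of at most $n-1$ members of this subfamily. Then $v'd=\mu$ and $v\in\partial f_I(p)$ for some $I\in\mathcal I$ with $f_I(p)=0$. By (3),

$$\|v\|_*\ge1/\gamma^*(p)\ge\kappa\mu=\kappa v'd.$$

Thus no nonnegative multiple of $v$ lies in $W$, and the observation applies.

(b) Put $\delta:=\operatorname{dist}(x,S)$ and assume first the Slater CQ. Let $p$ be a projection of $x$ and let $d:=(x-p)/\delta$. The Karush-Kuhn-Tucker conditions for the projection problem give a nonnegative combination $u$ of active subgradients with $\|u\|_*=u'd=1$. We may take these subgradients linearly independent, and $u\in W$.

Let $v$ be a nonnegative combination of at most $n-1$ of them. Then $v\in(S_I-p)^\circ$ for some $I\in\mathcal I$. If $z$ is a projection of $x$ on $S_I$, then

$$\delta\,v'd=v'(x-p)\le v'(x-z)\le\|v\|_*\,\delta/\kappa .$$

So $v\notin W$, and the observation applies again.

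In general, let $S^\tau:=\{z\mid f(z)\le\tau\}$ for $\tau>0$. This relaxed system has a Slater point. Let $\delta_\tau:=\operatorname{dist}(x,S^\tau)\le\delta$. As $\tau\downarrow0$, projections of $x$ on $S^\tau$ stay bounded and their cluster points lie in $S$. Hence $\delta_\tau\to\delta$, and these cluster points are projections on $S$.

Relaxation does not increase the distances to the subsystems. So for small $\tau$ the case already proved gives a projection $p^\tau$ that is a $\kappa_\tau$-tip of $S^\tau$, where $\kappa_\tau:=\kappa\delta_\tau/\delta\to\kappa$. Pass to a sequence along which the points $p^\tau$, the axes and the generators converge. For $y\in S$, the coefficients expressing $y-p^\tau$ in the generators have sum at most $\|y-p^\tau\|/(1-1/\kappa_\tau)$, so they stay bounded. Thus (5) holds in the limit. $\square$

Counting tips now gives our principal local result.

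**Theorem 2.5 Two Exceptional Points** *For every norm on $R^n$ there is a set $T\subset S$, depending only on $S$ and the norm, that has at most two points, and at most one if $S$ is unbounded, such that*

$$\operatorname{dist}(x,S)\le3\max_{I\in\mathcal I}\operatorname{dist}(x,S_I)\quad\text{for every } x \text{ with no projection in } T, \tag{7}$$

*and, if the Slater CQ holds,*

$$\gamma(p)\le3\gamma^*(p)\quad\text{for every } p\in\partial S\setminus T. \tag{8}$$

*For any $\kappa>1$, both statements hold with $\kappa$ in place of 3 and a set $T$ of at most $\left(\frac{2\kappa-1}{\kappa-1}\right)^n$ points.*

**Proof** Let $T$ consist of the points that are $\kappa$-tips for some $\kappa>3$. Lemma 2.4 gives (7) and (8).

Let $p\in T$ and $x,y\in S\setminus\{p\}$. Write $x=p+\alpha u$ and $y=p+\beta w$ as in (6), with $\alpha\ge\beta>0$, say. Since $\kappa>3$,

$$\|u-w\|\le2/\kappa<1-1/\kappa\le\|u\|.$$

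Hence $\|x-y\|\le(\alpha-\beta)\|u\|+\beta\|u-w\|<\alpha\|u\|$, and so

$$\|x-y\|<\max\{\|x-p\|,\|y-p\|\}. \tag{9}$$

If $T$ contained three points, we could take $x,y$ to be a farthest pair among them and $p$ the third, contradicting (9).

Suppose $T=\{p,q\}$ with $p\neq q$, and let $x\in S\setminus T$. By symmetry assume $\|x-p\|\le\|x-q\|$. Then (9) with $y=q$ gives $\|x-q\|<\|p-q\|$. Thus $S$ is bounded.

For the last assertion let $T$ be the set of $\kappa$-tips, and fix an axis $a_p$ for each. For distinct $p,q\in T$, (6) shows that a positive multiple of $q-p$ lies within $1/\kappa$ of $a_p$, and a negative multiple lies within $1/\kappa$ of $a_q$. Some convex combination of these two multiples is zero. Therefore

$$\|\lambda a_p+(1-\lambda)a_q\|\le1/\kappa\quad\text{for some }\lambda\in(0,1). \tag{10}$$

The point in (10) lies on the segment from $a_p$ to $a_q$, at distance at least $\rho:=1-1/\kappa$ from each end. So the open balls of radius $\rho$ about the axes are disjoint. They lie in a ball of radius $1+\rho$, and comparing volumes gives $|T|\le(1+1/\rho)^n$. $\square$

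We close the section by showing that the numbers two and 3 cannot be lowered.

**Example 2.6** In the Euclidean plane take the four inequalities $\pm\epsilon x_1\pm x_2\le1$, where $\epsilon>0$. At the two points $(\pm1/\epsilon,0)$, formula (3) gives $\gamma=1/\epsilon$ and $\gamma^*<1$. So no fixed factor leaves fewer than two exceptions.

In $R^3$ with the 1-norm take the tetrahedron

$$-x_1+x_2+x_3\le1,\quad x_1-x_2+x_3\le1,\quad x_1+x_2-x_3\le1,\quad -x_1-x_2-x_3\le1.$$

At $(1,1,1)$ the first three inequalities are active. The least $\infty$-norm in the convex hull of their gradients is $1/3$, while any two of these gradients share a coordinate equal to 1. Thus $\gamma=3$ and $\gamma^*=1$. By symmetry this holds at all four vertices, so any factor below 3 leaves four exceptions.

## 3 The Number of Exceptional Points in the Euclidean Norm

For factors near 1, the count in Theorem 2.5 is exponential in $n$. Its proof did not use the fact that the cone in (5) has only $n$ generators. In the Euclidean norm this fact makes the count polynomial.

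We need Šidák's inequality [14]: for centered jointly Gaussian variables $Z_1,\dots,Z_n$ and $t>0$,

$$P(|Z_j|\le t,\ j=1,\dots,n)\ \ge\ \prod_{j=1}^nP(|Z_j|\le t).$$

Its use for polyhedra with few facets goes back to Gluskin [5]. Counting vertices by the measure of their normal cones is classical, and the computation in part (b) below is that of Rankin [12].

**Theorem 3.1 Polynomially Many Exceptions** *Let the norm be Euclidean.*

*(a) If $k$ is a positive integer and $\kappa=\sqrt{1+1/k}$, then $S$ has at most $2\binom{n+k}{k}$ $\kappa$-tips.*

*(b) If $\kappa>\sqrt2$, then $S$ has at most $2+2/(\kappa^2-2)$ $\kappa$-tips.*

*In either case (7), and under the Slater CQ also (8), hold with $\kappa$ in place of 3 and with $T$ the set of $\kappa$-tips.*

**Proof** The last statement is Lemma 2.4.

(a) For each $\kappa$-tip $p$ let $N_p:=\{a^1,\dots,a^n\}^\circ\subset(S-p)^\circ$. If $p\ne q$, then $N_p\cap N_q$ is orthogonal to $p-q$ and has measure zero. It therefore suffices to prove, for a standard Gaussian vector $v$, that

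$$P(v\in N_p)\ge\frac12\binom{n+k}{k}^{-1}. \tag{11}$$

By (5), the angle between $a^j$ and the axis $a$ is acute, with sine at most $1/\kappa$ and hence tangent at most $\sqrt k$. So $a^j$ is a positive multiple of $a+z^j$, where $z^j\perp a$ and $\|z^j\|\le\sqrt k$.

Write $v=-ta+w$ with $w\perp a$. Then $t$ is a standard Gaussian variable independent of $w$, and $v\in N_p$ whenever $t>0$ and $|w'z^j|\le t$ for all $j$. Let $Q(t):=P(|Z|>t)$ for a standard Gaussian $Z$. Given $t>0$, Šidák's inequality bounds the conditional probability of this event below by $(1-Q(t/\sqrt k))^n$.

Polar coordinates give Craig's formula [4],

$$Q(t)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{t^2}{2\sin^2\varphi}\Big)\,d\varphi .$$

By Jensen's inequality it follows that $Q(t/\sqrt k)^k\le Q(t)$. Conditionally on $t>0$, the variable $Q(t)$ is uniform on $(0,1)$. Hence

$$P(v\in N_p)\ge\frac12\int_0^1(1-r^{1/k})^n\,dr=\frac12\cdot\frac{n!\,k!}{(n+k)!},$$

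which is (11).

(b) The point of a chord of the unit sphere nearest the origin is its midpoint. So (10) gives $a_p'a_q\le2/\kappa^2-1$ for distinct tips. For any $N$ tips,

$$0\le\Big\|\sum_p a_p\Big\|^2\le N+N(N-1)(2/\kappa^2-1),$$

which rearranges to the stated bound. $\square$

By (b), at most two points are $\kappa$-tips for some $\kappa>2$. So in the Euclidean norm the factor 2 suffices outside two points. The next result shows that (b) can be attained, and that (a) has the right logarithmic order uniformly in $n$ and $k$.

**Proposition 3.2 Lower Bounds** *Let the norm be Euclidean.*

*(a) For all integers $n\ge2$ and $k\ge1$, some linear system on $R^n$ with a Slater point has $\gamma(p)>\sqrt{1+1/k}\;\gamma^*(p)$ at $\binom{n+k}{k}^{1/8}$ or more points.*

*(b) A regular simplex, described by its unit facet normals, attains the bound of Theorem 3.1(b) for $\kappa^2=2n/(n-1)$.*

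**Proof** The unit facet normals of a regular simplex in $R^r$ have pairwise inner products $-1/r$. The shortest vector in the convex hull of $j$ of them is their centroid, whose squared norm is $(r+1-j)/(rj)$. By (3), at each vertex

$$\gamma^2=r^2,\qquad(\gamma^*)^2=r(r-1)/2,$$

where we set $\gamma^*:=0$ for $r=1$. For $r=n$, Lemma 2.4 shows that all $n+1$ vertices are $\kappa$-tips with $\kappa^2=2n/(n-1)$. Since $2+2/(\kappa^2-2)=n+1$, this proves (b).

For (a) we use products of regular simplices and regular polygons. Define the *weight* of such a factor as $\gamma^2/(\gamma^2-(\gamma^*)^2)$, evaluated at a vertex and in the factor's own dimension. A simplex in $R^r$ has weight $2r/(r+1)<2$, and a segment has weight 1. A regular $L$-gon with unit normals has $\gamma=1/\cos(\pi/L)$ and $\gamma^*=1$, so its weight is $1/\sin^2(\pi/L)<L^2/4$.

Multiply the inequalities of each factor by a positive constant so that $\gamma^2-(\gamma^*)^2=1$. Form a product of total dimension $n$ and total weight $\omega$. Exactly $n$ inequalities are active at each vertex, and by (4) the squared constants add over the factors. Hence every vertex has

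$$\gamma^2=\omega,\qquad(\gamma^*)^2=\omega-1 .$$

All vertices therefore have the required property if $\omega<k+1$.

If $k\le2n$, take $j:=\lceil k/2\rceil$ simplices, each of dimension at least $\lfloor n/j\rfloor$. Then $\omega<2j\le k+1$. With $M:=\max\{2,n/k\}$, there are at least $(\lfloor n/j\rfloor+1)^j\ge M^{k/2}$ vertices, whereas

$$\binom{n+k}{k}\le\big(e(1+n/k)\big)^k\le M^{4k}.$$

If $k>2n$, take $\lfloor n/2\rfloor$ polygons with $L:=\lfloor\sqrt{8k/n}\rfloor\ge4$ sides, and one segment if $n$ is odd. Then $\omega<k+1$ and there are at least $L^{n/3}$ vertices. Since $L^2\ge(4/5)^2\,8k/n\ge e(1+k/n)$,

$$\binom{n+k}{k}\le\big(e(1+k/n)\big)^n\le L^{2n}.$$

In both cases (a) follows. $\square$

## 4 A Global Error Bound from Subsystems of $n-1$ Inequalities

We return to an arbitrary norm. Let $\kappa(S)$ be the supremum of the $\kappa>1$ for which $S$ has a $\kappa$-tip, with $\kappa(S):=1$ if there is none. This number does not depend on the inequalities that describe $S$.

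**Theorem 4.1 Helly-Type Theorem** *Suppose that $S$ is not contained in a line, as is the case under the Slater CQ. Then $\kappa(S)<\infty$, and for each constant $c\geq 0$ the following hold.*

*(a) If the system has a Slater point and each subsystem $I\in\mathcal I$ satisfies the strong Slater CQ with $\gamma_I\le c$ on $\partial S_I$, then the system satisfies the strong Slater CQ with $\gamma\le\kappa(S)\,c$ on $\partial S$.*

*(b) If $\operatorname{dist}(x,S_I)\le c\,f_I(x)_+$ for all $x\in R^n$ and $I\in\mathcal I$, then*

$$\operatorname{dist}(x,S)\le\kappa(S)\,c\,\|g(x)_+\|_\infty\qquad\forall x\in R^n .$$

**Proof** Suppose $\kappa(S)=\infty$. By the proof of Theorem 2.5, at most two points are tips with parameter greater than 3. So one point $p$ is a $\kappa$-tip for every $\kappa>1$. Let $a$ be a cluster point of its axes as $\kappa\to\infty$. By (6), $x-p$ is a positive multiple of $a$ for every $x\in S\setminus\{p\}$. Then $S$ lies in a line, contrary to assumption.

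There are no $\kappa$-tips for $\kappa>\kappa(S)$. Lemma 2.4 therefore gives

$$\operatorname{dist}(x,S)\le\kappa(S)\max_{I\in\mathcal I}\operatorname{dist}(x,S_I)\qquad\forall x\in R^n,$$

and, under the Slater CQ,

$$\gamma(p)\le\kappa(S)\,\gamma^*(p)\qquad\forall p\in\partial S. \tag{12}$$

These imply (b) and (a) respectively. $\square$

Adding an inequality can destroy the strong Slater CQ, and it can also restore it, for instance by making the feasible region bounded. So the violating subsystems need not form a monotone family. We now determine exactly which families occur.

**Theorem 4.2 Violating Subsystems** *Let $n\ge2$ and let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,m\}$. The following are equivalent.*

*(i) For some convex $g:R^n\longrightarrow R^m$ with a Slater point, $\mathcal F$ is the family of all subsystems that violate the strong Slater CQ.*

*(ii) Each $J\in\mathcal F$ has a nonempty subset $I$ with $|I|\le n-1$ such that $K\in\mathcal F$ whenever $I\subset K\subset J$.*

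**Proof** Assume (i) and let $J\in\mathcal F$. Choose $p^k\in\partial S_J$ with $\gamma_J(p^k)\to\infty$. Apply (12) to the subsystem $J$ and pass to a subsequence. This gives a fixed nonempty $I\subset J$ with $|I|\le n-1$ and $\gamma_I(p^k)\to\infty$. If $I\subset K\subset J$, then $p^k\in S_K$ and $\gamma_K(p^k)\ge\gamma_I(p^k)$. So $K\in\mathcal F$.

Conversely, assume (ii). Write $x=(y,s,t)\in R^{n-2}\times R\times R$ and put

$$F(x):=s+t^2,\qquad\ell_k(x):=F(x)-(t-k)^2=s+2kt-k^2,\quad k=1,2,\dots$$

If $\mathcal F$ is empty, take $g_i:=F$ for all $i$ and apply (4) with $z=(0,-1,0)$.

Otherwise choose one $I$ for each $J\in\mathcal F$, and list the resulting pairs as $(I_k,J_k)$, $k=1,2,\dots$, each pair occurring infinitely often. For each chosen $I$ fix affinely independent vectors $v(I,i)\in R^{n-2}$, $i\in I$, with sum zero. This is possible because $|I|\le n-1$. Let $g_i$ be the supremum of $F$ and the affine functions

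$$v(I_k,i)'y+k^{-3/2}\ell_k(x)\qquad\text{for all } k \text{ with } i\in I_k, \tag{13}$$

$$\ell_k(x)+1\qquad\text{for all } k \text{ with } i\notin J_k. \tag{14}$$

These functions tend to $-\infty$ as $k\to\infty$, uniformly on bounded sets. So each $g_i$ is finite and convex, and is locally the maximum of finitely many of its pieces. Every piece is at most $-1$ at $(0,-1,0)$, which is therefore a Slater point.

Let $K\in\mathcal F$. For each of the infinitely many $k$ with $J_k=K$, put $p^k:=(0,-k^2,k)$. Then $F(p^k)=0$ and $\ell_j(p^k)=-(k-j)^2$. The piece (14) with index $k$ does not occur in $f_K$, so $f_K(p^k)=0$. The pieces (13) with index $k$ all occur in $f_K$ and vanish at $p^k$. The average of their gradients is

$$(0,\ k^{-3/2},\ 2k^{-1/2})\in\partial f_K(p^k),$$

and it tends to zero. By (3), $K$ violates the strong Slater CQ.

Now let $K\notin\mathcal F$ be nonempty and let $f_K(p)=0$. Since $F(p)\le0$, we have $\ell_k(p)\le0$ for all $k$, with equality for at most one $k$. Let $A$ be the set of vectors $v(I_k,i)$ belonging to those pieces (13) of $f_K$ that vanish at $p$. We claim that $0\notin\operatorname{conv}A$.

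Otherwise some of these vectors have a combination with positive weights equal to zero. Adding the corresponding pieces with the same weights shows that $\ell_k(p)=0$ for each of them. So they share one index $k$. By affine independence every $i\in I_k$ occurs, and hence $I_k\subset K$. Since $\ell_k(p)+1>0$, the piece (14) with index $k$ does not occur in $f_K$, and hence $K\subset J_k$. By (ii), $K\in\mathcal F$, a contradiction.

We can therefore choose $z_A\in R^{n-2}$ with $v'z_A\le-1$ for all $v\in A$, taking $z_A=0$ if $A$ is empty. Every piece of $f_K$ that vanishes at $p$ has derivative at most $-1$ in the direction $(z_A,-1,0)$. By (4), $\gamma_K(p)\le\|(z_A,-1,0)\|$. Only finitely many sets $A$ are possible, so $K$ satisfies the strong Slater CQ. $\square$

For example, in a planar system with a Slater point, the union of two subsystems satisfying the strong Slater CQ satisfies it too. At the other extreme, every family of nonempty subsets occurs when $m\le n-1$. We finish with explicit examples showing that Theorem 4.1 needs both the number $n-1$ and its hypothesis on $S$.

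**Example 4.3** Let $n\ge3$ and let $h(s,t):=\sqrt{s^2+t^2}-t-1$, a standard planar function without a global error bound (compare [10]). Consider the $n-1$ inequalities

$$y_i\le0,\quad i=1,\dots,n-2,\qquad h(s,t)-\sum_{i=1}^{n-2}y_i\le0 .$$

The point with $s=t=0$ and all $y_i=-1/n$ is a Slater point. In any proper subsystem the gradients with respect to $y$ are constant and linearly independent. Some fixed direction then decreases all its functions at unit rate, so the subsystem satisfies the strong Slater CQ by (4).

On $S$ we have $h\le0$, and hence $s^2\le2t+1$. The points $(0,2\sqrt{t+1},t)$, $t\ge0$, have residual 1, and their distance to $S$ tends to infinity with $t$. The whole system thus has no global error bound and, by [11, Theorem 3.4], violates the strong Slater CQ. So $n-1$ cannot be replaced by $n-2$ in Theorem 4.1. Since $\gamma(p)$ is finite at each point, it cannot be so replaced in (8) either, whatever factor and finite exceptional set are allowed.

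Finally, each of the planar inequalities $(x_1\pm1)^2+x_2^2\le1$ has a global error bound. Together they define $S=\{0\}$, and the residual at $(0,t)$ is $t^2$. So Theorem 4.1(b) can fail when $S$ lies in a line.

## 5 Conclusion

Under the Slater CQ, $n-1$ inequalities determine the local strong Slater constant up to a factor $\kappa>1$, except where the whole feasible region fits in a narrow cone with $n$ generators. At most two points are exceptional for the factor 3 in any norm, and polynomially many in $n$ for any fixed factor in the Euclidean norm. This yields the Helly number $n-1$ and a complete description of the families of violating subsystems. For fixed $k\ge2$ and large $n$, the largest possible number of Euclidean exceptions to the factor $\sqrt{1+1/k}$ lies between constant multiples of $n^{\lceil k/2\rceil}$ and $n^k$. We have not determined the exact exponent.
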